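# Sharp SPHAR and SPHMA approximation rates for stationary functional time series on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caponera showed that isotropic stationary sphere-cross-time random fields can be approximated by spherical autoregressions (SPHAR) and moving averages (SPHMA) of large order, under summability or non-determinism assumptions. We remove these assumptions and determine how large the order must be. For isotropic fields whose spectral density has smoothness $s>0$, the worst-case error of SPHAR($n$) approximation has exact order $n^{-\min(s,2)}$ for the spectral density, uniformly in frequency, and $n^{-\min(s,3)}$ for the field, in mean square. For SPHMA($n$) and SPHARMA($n,n$) both orders are $n^{-s}$. The main estimate does not need isotropy. It bounds the autoregressive error, in every Schatten norm, by an absolute constant times the second modulus of smoothness of the spectral density. The constant is independent of the number of multipoles, and the density may be singular.

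*Keywords:* spherical random fields, functional time series, autoregressive approximation, spectral density operator, reciprocals of polynomials.

*MSC 2020:* primary 62M15; secondary 62M10, 60G60, 41A20, 41A25.

## 1 Introduction

Time-dependent random fields on the sphere are basic models in climate science, geophysics and cosmology. Spherical functional autoregressions form a tractable class of such fields, for which least squares, LASSO and ridge estimators are available [5, 6, 12]. Their use outside the model is supported by the results of Caponera [4]. If the autocovariances of an isotropic stationary field are summable in Hilbert–Schmidt or trace norm, its spectral density is a uniform limit, in that norm, of SPHMA and of SPHAR densities [4, Theorems 5.1 and 5.2]. If every harmonic coefficient is purely non-deterministic, there are also approximations in $L^2(\Omega)$ [4, Theorem 5.9]. These results apply the scalar theory [3] to one multipole at a time, and they give no bound on the order.

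The purpose of this paper is to find the optimal bounds. For isotropic fields with spectral smoothness $s>0$ we obtain the following exact worst-case orders (Theorems 4.3 and 4.7).

| | SPHAR($n$) | SPHMA($n$), SPHARMA($n,n$) |
|---|---|---|
| uniform error of the spectral density | $n^{-\min(s,2)}$ | $n^{-s}$ |
| mean square error of the field | $n^{-\min(s,3)}$ | $n^{-s}$ |

The central result is Theorem 4.2. Its first part holds without isotropy. It says that a nonnegative $d\times d$ matrix function $F$ lies within $C\omega_2(F,1/n)$ of the inverse of a positive $d\times d$ trigonometric polynomial of degree at most $n$, where $C$ is an absolute constant.

Two lines of earlier work are close to this. In time series analysis, autoregressive rates usually come from Baxter's inequality [1] and its extensions, which require a lower bound on the spectral density; see [19] for functional data, and [2] for related bounds in terms of a condition number. A trace class operator on an infinite-dimensional space has no such lower bound. Recently, Cui, Dette and Zhou [7] bounded the remainder in a functional autoregressive equation under short-range dependence. Their bound concerns the best linear predictor, and it contains the square root of the truncation dimension.

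In approximation theory, Levin and Saff [17], Leviatan, Levin and Saff [16], and DeVore, Leviatan and Yu [10] approximated nonnegative scalar functions by reciprocals of polynomials, with errors controlled by the first modulus of continuity. The obstruction caused by zeros in the uniform norm also appears in [17]. We reach the second modulus for matrices of any size and the third modulus for scalar functions in $L^1$. The second is the highest possible in the uniform norm, and the third is the highest possible in $L^1$. We have not found these higher order estimates in the literature, nor a dimension-free matrix estimate with any modulus.

Several ingredients are classical. The double commutator identity in Lemma 5.2 is the one behind the IMS localization formula [8, Section 3.1]. The moving average bound adapts one-sided approximation [22]. The passage from spectra to couplings follows Gray, Neuhoff and Shields [15]; see also [14].

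**Plan of the paper.** Section 2 introduces the spectral quantities and Section 3 the approximating processes. Section 4 states the results, first for spectral density operators and then in $L^2(\Omega)$. All proofs are in Section 5.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(\mathbb S^2)$ and $\{Y_{\ell,j}:\ell\ge0,\ |j|\le\ell\}$ for an orthonormal basis of real spherical harmonics. The span of those with $\ell\le L$ is $\mathcal H_L$, and $\Pi_L$ is the projection onto it. Operators on $\mathcal H_L$ are identified with matrices in this basis, and a bar denotes entrywise conjugation.

The Schatten norms are $\|\cdot\|_r$, so that $r=1,2,\infty$ give the trace, Hilbert–Schmidt and operator norms. Inequalities between Hermitian matrices refer to quadratic forms, $\pm A\le B$ means $-B\le A\le B$, and $|A|=(A^*A)^{1/2}$. The letters $c,C$ denote positive constants that depend only on their subscripts.

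## 2 Spectral characteristics

A *stationary field* is a centred, weakly stationary sequence $T=\{T_t,\ t\in\mathbb Z\}$ of random elements of $L^2(\mathbb S^2;\mathbb R)$ with $\mathbb E\|T_0\|^2<\infty$. Put $\mathscr R_t=\mathbb E[T_t\otimes T_0]$. By the functional Herglotz theorem [9, 13],
$$\mathscr R_t=\int_{-\pi}^{\pi}e^{it\lambda}\,\mathscr M(d\lambda),$$
where $\mathscr M$ is a measure on the circle with nonnegative trace class values, which has a density with respect to its trace. The Lebesgue decomposition of the trace gives
$$\mathscr M(d\lambda)=\mathscr F(\lambda)\,d\lambda+\mathscr M_{\rm sing}(d\lambda).$$
We call $\mathscr F$ the *spectral density*, and we write $\sigma(T)$ for the total mass of $\operatorname{tr}\mathscr M_{\rm sing}$. Almost everywhere, $\mathscr F(\lambda)\ge0$ and $\mathscr F(-\lambda)=\overline{\mathscr F(\lambda)}$.

An operator is *isotropic* if it commutes with rotations or, equivalently, acts as a scalar on each multipole. A field is isotropic if all $\mathscr R_t$ are. In that case $\mathscr F(\lambda)Y_{\ell,j}=f_\ell(\lambda)Y_{\ell,j}$ for even functions $f_\ell\ge0$.

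**Definition 2.1.** Let $1\le p,r\le\infty$. The space $X_{p,r}$ consists of the measurable $2\pi$-periodic functions $A$, with compact operator values, for which
$$\|A\|_{p,r}=\big\|\,\|A(\cdot)\|_r\,\big\|_{L^p[-\pi,\pi]}<\infty .$$
For $p=\infty$ we also require continuity in $\|\cdot\|_r$. With $\Delta_aA=A(\cdot+a)-A$, put
$$\omega_k(A,h)_{p,r}=\sup_{|a|\le h}\|\Delta_a^kA\|_{p,r},\qquad |A|_{s;p,r}=\sup_{h>0}h^{-s}\,\omega_{\lceil s\rceil}(A,h)_{p,r}.$$

The moduli tend to zero with $h$, and $\omega_k(A,bh)\le(1+b)^k\omega_k(A,h)$ for $b>0$. Write $\mathscr F_L=\Pi_L\mathscr F\Pi_L$. If $\mathscr F\in X_{p,r}$, then
$$\omega_k(\mathscr F_L,h)_{p,r}\le\omega_k(\mathscr F,h)_{p,r},\qquad \lim_{L\to\infty}\|\mathscr F-\mathscr F_L\|_{p,r}=0. \tag{2.1}$$
The limit follows from dominated convergence if $p<\infty$, and from compactness of the range of $\mathscr F$ if $p=\infty$.

**Remark 2.2.** Every stationary field has $\mathscr F\in X_{1,1}$. The assumption $\sum_t\|\mathscr R_t\|_r<\infty$, used with $r=1,2$ in [4, 18], implies $\sigma(T)=0$ and $\mathscr F\in X_{\infty,r}$. If $\sum_t|t|^s\|\mathscr R_t\|_r<\infty$, then also $|\mathscr F|_{s;\infty,r}<\infty$.

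## 3 Spherical functional ARMA

**Definition 3.1.** A stationary field $\widetilde T$ with values in $\mathcal H_L$ is a *SPHARMA($n,n'$) process with band limit $L$* if
$$\widetilde T_t-\sum_{j=1}^n\Phi_j\widetilde T_{t-j}=Z_t+\sum_{j=1}^{n'}\Theta_jZ_{t-j}.$$
Here $\Phi_j,\Theta_j$ are real operators on $\mathcal H_L$, and $Z$ is a white noise in $\mathcal H_L$, that is, a stationary field whose autocovariances vanish at nonzero lags. The process is *causal* if $I-\sum\Phi_jz^j$ is invertible for $|z|\le1$, and *invertible* if $I+\sum\Theta_jz^j$ is. It is *isotropic* if $Z$ and all the coefficients are. The cases $n'=0$ and $n=0$ are called SPHAR and SPHMA.

The approximants in [4, Theorems 5.1 and 5.2] are isotropic processes of this kind. The full isotropic class of [4, Definition 4.3] allows infinitely many multipoles, and our lower bounds apply to that class. They use only the fact that each harmonic coefficient of a causal isotropic SPHARMA($n,n'$) process is a scalar causal ARMA($n,n'$) process.

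From now on, "polynomial in $\lambda$" means trigonometric polynomial. A polynomial $Q(\lambda)$ whose values are operators on $\mathcal H_L$ is *admissible* if $Q(\lambda)>0$ and $Q(-\lambda)=\overline{Q(\lambda)}$ for all $\lambda$. The following lemma is standard.

**Lemma 3.2.** *Let $Q$ be admissible of degree at most $n$. A stationary field in $\mathcal H_L$ with spectral measure $Q^{-1}d\lambda$ is a causal SPHAR($n$) process. One with spectral measure $Q\,d\lambda$ is an invertible SPHMA($n$) process. Both are isotropic if $Q$ is.*

## 4 Main results

### 4.1 SPHMA and SPHAR approximations of spectral density operators

In the next two theorems, $T$ is a stationary field with $\mathscr F\in X_{p,r}$, and the integers $n\ge1$ and $L\ge0$ are arbitrary.

**Theorem 4.1.** *Let $s>0$. There is an invertible SPHMA($n$) process with band limit $L$, isotropic if $T$ is, whose spectral density satisfies*
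$$\|\widetilde{\mathscr F}-\mathscr F_L\|_{p,r}\le C_s\,n^{-s}|\mathscr F|_{s;p,r}.$$

**Theorem 4.2.** (i) *There is a causal SPHAR($n$) process with band limit $L$, isotropic if $T$ is, whose spectral density satisfies*
$$\|\widetilde{\mathscr F}-\mathscr F_L\|_{p,r}\le C\,\omega_2(\mathscr F,1/n)_{p,r}.$$
*The same bound is attained by an invertible SPHMA($n$) process with these properties.*

(ii) *If $T$ is isotropic, there is a causal isotropic SPHAR($n$) process with band limit $L$ such that*
$$\|\widetilde{\mathscr F}-\mathscr F_L\|_{1,1}\le C\,\omega_3(\mathscr F,1/n)_{1,1}.$$
*The constant $C$ is absolute. In particular it does not depend on $T,L,p,r$.*

The remaining error $\|\mathscr F-\mathscr F_L\|_{p,r}$ can be made arbitrarily small without changing $n$, by (2.1). Uniform limits of continuous functions are continuous. Hence $\mathscr F$ is a uniform limit in $\|\cdot\|_r$ of band-limited causal SPHAR densities, or of invertible SPHMA densities, if and only if $\mathscr F\in X_{\infty,r}$.

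For isotropic $T$, let $e_n^{\rm AR}(T)_r$ be the infimum of $\|\widetilde{\mathscr F}-\mathscr F\|_{\infty,r}$ over all causal isotropic SPHAR($n$) processes, band-limited or not. Define $e_n^{\rm MA}$ and $e_n^{\rm ARMA}$ in the same way, using invertible SPHMA($n$) and causal SPHARMA($n,n$) processes. Let $\mathcal C^s_{p,r}$ be the class of isotropic stationary fields with
$$\sigma(T)=0,\qquad \mathscr F\in X_{p,r},\qquad |\mathscr F|_{s;p,r}\le1.$$

**Theorem 4.3.** *For $s>0$, $1\le r\le\infty$ and $n\ge1$, with implied constants depending only on $s$,*
$$\sup_{T\in\mathcal C^s_{\infty,r}}e_n^{\rm AR}(T)_r\asymp n^{-\min(s,2)},\qquad 
\sup_{T\in\mathcal C^s_{\infty,r}}e_n^{\rm MA}(T)_r\asymp\sup_{T\in\mathcal C^s_{\infty,r}}e_n^{\rm ARMA}(T)_r\asymp n^{-s}.$$

**Remark 4.4.** Strict positivity of every $f_\ell$ does not improve the exponent $2$. Take
$$f_\ell(\lambda)=2^{-\ell}\big(\sin^2(\lambda/2)+\exp(-2^\ell)\big).$$
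Then $\mathscr R_t=0$ for $|t|\ge2$, and yet $e_n^{\rm AR}(T)_r\ge c/(n^2\log n)$ for $n\ge2$. This is checked after the proof of Theorem 4.3.

**Remark 4.5.** Without isotropy it matters that $L$ is prescribed. Otherwise one could reduce any autoregression to order one by storing small multiples of its lagged values in unused multipoles. Theorem 4.2 uses no extra coordinates, and the proof of part (i) applies to vector time series of any dimension. The case $L=0$ shows that $\omega_2$ cannot be replaced by $\omega_3$ in part (i) when $p=\infty$, nor $\omega_3$ by $\omega_4$ in part (ii); see Lemma 5.5.

### 4.2 The $L^2(\Omega)$ approximations

A *coupling* is a field $\widetilde T$, defined on the probability space of $T$ or on an extension of it, such that $(T,\widetilde T)$ is jointly weakly stationary.

**Theorem 4.6.** *Let $T$ be any stationary field. Put $k=3$ if $T$ is isotropic and $k=2$ otherwise. For all $n\ge1$ and $L\ge0$ there is a coupling $\widetilde T$ which is a causal SPHAR($n$) process with band limit $L$ and satisfies*
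$$\mathbb E\|T_t-\widetilde T_t\|^2\le\sigma(T)+C\,\omega_k(\mathscr F,1/n)_{1,1}+\mathbb E\|T_0-\Pi_LT_0\|^2 .$$
*The same holds for invertible SPHMA($n$) processes, with the middle term replaced by either $C\omega_2(\mathscr F,1/n)_{1,1}$ or $C_sn^{-s}|\mathscr F|_{s;1,1}$. If $T$ is isotropic, so are $\widetilde T$ and $T-\widetilde T$.*

*Conversely, every coupling with absolutely continuous spectral measure satisfies $\mathbb E\|T_t-\widetilde T_t\|^2\ge\sigma(T)$. Thus $T$ is a mean square limit of causal SPHAR couplings, or of invertible SPHMA couplings, if and only if $\sigma(T)=0$.*

In the isotropic case the bounds are also pointwise, because $\mathbb E|T_t(x)-\widetilde T_t(x)|^2=(4\pi)^{-1}\mathbb E\|T_t-\widetilde T_t\|^2$.

Let $d_n^{\rm AR}(T)$, $d_n^{\rm MA}(T)$ and $d_n^{\rm ARMA}(T)$ be the infima of $\mathbb E\|T_0-\widetilde T_0\|^2$ over couplings in the three isotropic classes used to define $e_n$.

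**Theorem 4.7.** *For $s>0$ and $n\ge1$, with implied constants depending only on $s$,*
$$\sup_{T\in\mathcal C^s_{1,1}}d_n^{\rm AR}(T)\asymp n^{-\min(s,3)},\qquad 
\sup_{T\in\mathcal C^s_{1,1}}d_n^{\rm MA}(T)\asymp\sup_{T\in\mathcal C^s_{1,1}}d_n^{\rm ARMA}(T)\asymp n^{-s}.$$

**Remark 4.8.** The hypotheses of [4, Theorem 5.9] amount to isotropy, $\sigma(T)=0$ and integrability of every $\log f_\ell$. That theorem keeps the Wold innovations of $T$ as the noise, and its autoregressive part bounds the residual of an equation. Theorem 4.6 bounds the distance to an actual autoregression, whose noise need not be the innovation of $T$. The lower bounds in Theorems 4.3 and 4.7 are proved with fields that satisfy all the hypotheses of the approximation theorems in [4]. We do not know whether $k=3$ is possible without isotropy.

## 5 Proofs

Frequencies are denoted by $\lambda,x,y$ and are integrated over one period. The variables $a,b$ are integrated over $\mathbb R$.

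**Proof of Lemma 3.2.** By the matrix Fejér–Riesz theorem [21], $Q(\lambda)=A(e^{-i\lambda})^*A(e^{-i\lambda})$ for a unique algebraic matrix polynomial $A$ of degree at most $n$ that is invertible on the closed unit disc and has $A(0)>0$. By uniqueness, its coefficients are real, and they are isotropic if $Q$ is.

Let $\mathsf B$ be the backward shift. If $\widetilde T$ has density $Q^{-1}$, then $Z=A(0)^{-1}A(\mathsf B)\widetilde T$ has the constant density $A(0)^{-2}$, so it is white noise. For the second assertion, factor $Q=AA^*$ instead and put $Z=A(0)A(\mathsf B)^{-1}\widetilde T$. ∎

We next fix two smoothing operators. For $w\in L^1(\mathbb R)$ and $m>0$, put $w_m(a)=mw(ma)$. Convolving a periodic function with $w_m$ multiplies its $j$-th Fourier coefficient by $\widehat w(j/m)$.

Let $v$ be a real even Schwartz function with $\widehat v=1$ on $[-1,1]$ and $\widehat v=0$ outside $(-2,2)$. Let $\kappa$ be the convolution of the probability density $c(1+a^2)^{-3}$ with an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Then $\kappa$ is an even probability density with finite fourth moment. From the first factor it inherits
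$$\kappa(a+b)\le(1+|b|)^6\kappa(a),\qquad|\kappa'|+|\kappa''|+|\kappa'''|\le C\kappa. \tag{5.1}$$

Put $V_mA=v_m*A$ and $K_mA=\kappa_m*A$. These are polynomials of degree less than $2m$ and $m$ respectively, and $V_m$ fixes polynomials of degree at most $m$. In particular, $V_{1/2}A$ is the mean of $A$.

**Lemma 5.1.** *Let $A$ be a matrix function in $X_{p,r}$ and let $m>0$.*

(i) *If $A\ge0$ and $B=K_mA$, then $B(x)\le(1+m|x-y|)^6B(y)$, and $\pm B^{(j)}\le Cm^jB$ for $j=1,2$.*

(ii) *If $U$ is a Hermitian polynomial of degree at most $M$, where $M\ge m$, then $\pm U\le C(M/m)K_m|U|$.*

(iii) *Suppose $w\in L^1(\mathbb R)$ has integral $1$, vanishing moments of orders $1,\dots,k-1$, and finite $k$-th absolute moment. Then*
$$\|A-w_m*A\|_{p,r}\le C_{w,k}\,\omega_k(A,1/m)_{p,r}.$$
*Also, $m^{-k}\|(K_mA)^{(k)}\|_{p,r}\le C\omega_k(A,1/m)_{p,r}$ for $k=2,3$.*

(iv) *For $k=2,3$ and $s>0$, we have $\omega_k(A,h)_{p,r}\le C_sh^{\min(s,k)}|A|_{s;p,r}$.*

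*Proof.* Part (i) follows from (5.1). That inequality also gives $\kappa(a)\ge c(1+|a|)^{-6}$, and hence $|v_M|\le C(M/m)\kappa_m$. Since $U=V_MU$ and $\pm U\le|U|$, part (ii) follows.

For (iii) we use the Steklov means [11, Chapter 6]
$$A_h=\sum_{j=1}^k(-1)^{j+1}\binom kj\int_{[0,1]^k}A\big(\cdot+jh(a_1+\dots+a_k)\big)\,da_1\cdots da_k .$$
The function $A-A_h$ is, up to sign, an average of $k$-th differences of $A$, and $h^kA_h^{(k)}$ is a fixed linear combination of such differences. All steps are at most $kh$. Therefore
$$\|A-A_h\|_{p,r}+h^k\|A_h^{(k)}\|_{p,r}\le C_k\,\omega_k(A,h)_{p,r}.$$
Write $A=(A-A_{1/m})+A_{1/m}$. For the first claim, apply Young's inequality to the first summand and Taylor's formula to the second. For the second claim, put the derivatives on $\kappa_m$ in the first summand and on $A_{1/m}$ in the second.

Now suppose $|A|_{s;p,r}<\infty$, and put $U_i=V_{2^{i+1}m}A-V_{2^im}A$. Part (iii) with $w=v$ gives
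$$A=V_mA+\sum_{i\ge0}U_i,\qquad\deg U_i\le2^{i+2}m,\qquad\|U_i\|_{p,r}\le C_s(2^im)^{-s}|A|_{s;p,r}. \tag{5.2}$$
If $s\le k$, part (iv) follows from $\omega_k\le2^k\omega_{\lceil s\rceil}$. If $s>k$, take $m=1/2$ in (5.2). Bernstein's inequality gives $\omega_k(U_i,h)_{p,r}\le Ch^k2^{ik}\|U_i\|_{p,r}$, and we sum over $i$. ∎

In the proofs of Theorems 4.1 and 4.2 we write $F=\mathscr F_L$. If the right-hand side of the asserted bound vanishes, then $F$ is constant and a white noise has density exactly $F$. Otherwise, error terms that tend to zero with an auxiliary $\epsilon>0$ can be absorbed into the bound. Gaussian fields with the required spectral measures exist, so by Lemma 3.2 it suffices to construct admissible polynomials.

**Proof of Theorem 4.1.** We may assume $|\mathscr F|_{s;p,r}<\infty$. By Lemma 5.1(iii),
$$\|F-K_nF\|_{p,r}\le C\omega_2(F,1/n)_{p,r}. \tag{5.3}$$
So for $s\le2$ we take $Q=K_nF+\epsilon I$.

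For $s>2$, use (5.2) with $A=F$ and $m=n/2$, and put
$$Q=V_mF+C\sum_{i\ge0}2^iK_m|U_i|+\epsilon I.$$
The series converges, and $Q$ has degree at most $n$. If $C$ is large enough, Lemma 5.1(ii) gives $Q\ge F+\epsilon I$ almost everywhere, so $Q\ge\epsilon I$ everywhere. Moreover,
$$\|Q-F-\epsilon I\|_{p,r}\le C\sum_i2^i\|U_i\|_{p,r}\le C_sn^{-s}|F|_{s;p,r}.$$
Both constructions preserve isotropy and the symmetry $F(-\lambda)=\overline{F(\lambda)}$. ∎

The autoregressive bound needs two preliminary results. In both, $m\ge1$ is an integer, $G$ is a Hermitian $d\times d$ polynomial of degree at most $m$, and $D$ is a continuous periodic matrix function. We assume that, for some $\beta\ge1$,
$$0<D\le G,\qquad D(x)\le(1+m|x-y|)^6D(y),\qquad\pm G''\le\beta m^2D. \tag{5.4}$$
No upper bound on $G$ in terms of $D$ is assumed, and no constant will depend on $d$.

Let $\mathcal P_N$ be the space of $\mathbb C^d$-valued polynomials of degree at most $N$. Write $(\psi,\varphi)=\int\langle\psi,\varphi\rangle\,dx$, and put $[\psi]_W=(W\psi,\psi)^{1/2}$ for a positive matrix function $W$.

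**Lemma 5.2.** *Assume (5.4). Let $\tau\ge0$, $\Gamma=G+\tau I$, $N\ge m$ and $\psi\in\mathcal P_N$. Let $\varphi$ minimize $[\psi-\Gamma\varphi]_{D^{-1}}$ over $\mathcal P_{2N}$. Then*
$$[\psi-\Gamma\varphi]_{D^{-1}}\le C_\beta\,\frac mN\,[\psi]_{\Gamma^{-1}}.$$
*The minimizer is unique, linear in $\psi$, and continuous in $(\Gamma,D)$.*

*Proof.* The last sentence holds because this is a finite-dimensional least squares problem of full rank. Put $e=\psi-\Gamma\varphi$, $\mu=D^{-1}e$ and $V=V_N$. The normal equations say that $\Gamma\mu\perp\mathcal P_{2N}$. Since $V$ is self-adjoint and $V\psi=\psi$,
$$[e]_{D^{-1}}^2=(\mu,e)=(\mu,\psi)=(V\mu,\psi)\le[V\mu]_\Gamma\,[\psi]_{\Gamma^{-1}}. \tag{5.5}$$

Also $V^2\mu\in\mathcal P_{2N}$, so $(\Gamma\mu,V^2\mu)=0$. Hence
$$\begin{aligned}-2[V\mu]_\Gamma^2&=\big((V^2\Gamma-2V\Gamma V+\Gamma V^2)\mu,\mu\big)\\
&=\iiint v_N(a)v_N(b)\,\big\langle(\Delta_a\Delta_b\Gamma)(x)\,\mu(x+a+b),\,\mu(x)\big\rangle\,dx\,da\,db .\end{aligned}$$
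Here $(\Delta_a\Delta_b\Gamma)(x)=\int_0^a\int_0^bG''(x+a'+b')\,db'\,da'$. For $z=x+a'+b'$ and $\xi,\eta\in\mathbb C^d$, (5.4) gives
$$\begin{aligned}|\langle G''(z)\xi,\eta\rangle|&\le\beta m^2\,|D(z)^{1/2}\xi|\,|D(z)^{1/2}\eta|\\
&\le\beta m^2(1+m|a|+m|b|)^6\,|D(x+a+b)^{1/2}\xi|\,|D(x)^{1/2}\eta|.\end{aligned}$$
By the Cauchy–Schwarz inequality in $x$, and because $m\le N$,
$$2[V\mu]_\Gamma^2\le\beta m^2[\mu]_D^2\iint|v_N(a)v_N(b)\,ab|\,(1+m|a|+m|b|)^6\,da\,db\le C\beta\frac{m^2}{N^2}[\mu]_D^2 .$$
Since $[\mu]_D=[e]_{D^{-1}}$, the claim follows from (5.5). ∎

**Proposition 5.3.** *Under (5.4) there is a positive definite polynomial $Q$ of degree at most $C_\beta m$ such that*
$$G-\tfrac12D\le Q^{-1}\le G+D.$$

*Proof.* Put
$$u(x)=\left(\frac{\sin(mx/2)}{(1+\pi)\,m\sin(x/2)}\right)^4 .$$
This is an even polynomial of degree at most $2m$. It satisfies $0\le u(x)\le(1+m|x|)^{-4}$ for $|x|\le\pi$, and $u(x)\ge c$ for $|x|\le1/m$. Thus
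$$u(x-y)^2D(y)\le D(x),\qquad\int u\,dx\le\frac Cm,\qquad\gamma:=\int u^{17}dx\ge\frac cm. \tag{5.6}$$
Let $N\ge6m$ be an integer, to be chosen below. In Steps 1 and 2 we assume $D(0)=I$, so that $u^2I\le D$ and $u^2D\le I$.

*Step 1: local approximation of the resolvent.* For $\tau\ge0$ let $G_\tau=G+\tau I$. Then $G_\tau\ge D+\tau I\ge(1+\tau)u^2D$. Consequently, for every $\psi$,
$$[u\psi]_{G_\tau^{-1}}\le(1+\tau)^{-1/2}[\psi]_{D^{-1}}. \tag{5.7}$$

Fix $\xi\in\mathbb C^d$ and put $\psi_0=u^2\xi$. Then $u\psi_0\in\mathcal P_N$ and $[\psi_0]_{D^{-1}}^2\le|\xi|^2\int u^2\le C|\xi|^2/m$. For $j=1,\dots,4$, apply Lemma 5.2 to $u\psi_{j-1}$, with $N_j=3^{j-1}N$ in place of $N$. Call the minimizer $\varphi_j$ and put
$$\psi_j=u\psi_{j-1}-G_\tau\varphi_j .$$
The degree of $u\psi_j$ is at most $2N_j+3m\le3N_j$, so the lemma applies at each stage. Together with (5.7) it gives
$$[\psi_4]_{D^{-1}}\le C_\beta(m/N)^4(1+\tau)^{-2}m^{-1/2}|\xi|.$$

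All these functions are linear in $\xi$. We may therefore define matrix polynomials of degree at most $81N$ by
$$S_\tau\xi=\sum_{j=1}^4u^{5-j}\varphi_j,\qquad E_\tau\xi=u\psi_4 .$$
We have $\int|u\psi_4|^2\le[\psi_4]_{D^{-1}}^2$. By Parseval's identity and the Cauchy–Schwarz inequality, every $\psi\in\mathcal P_M$ satisfies $|\psi(x)|^2\le\frac{2M+1}{2\pi}\int|\psi|^2$. It follows that
$$G_\tau S_\tau=u^7I-E_\tau,\qquad\sup_x\|E_\tau(x)\|_\infty\le\frac{\theta}{(1+\tau)^2},\qquad\theta:=C_\beta(m/N)^{7/2}. \tag{5.8}$$
We take $N/m$ large enough that $\theta\le1$.

*Step 2: integration over $\tau$.* By (5.8), $S_\tau=O(1/\tau)$ as $\tau\to\infty$. So $Q_0=\int_0^\infty S_\tau S_\tau^*\,d\tau$ is a Hermitian polynomial of degree at most $162N$. Since $\int_0^\infty G^2G_\tau^{-2}\,d\tau=G$,
$$GQ_0G-u^{14}G=\int_0^\infty GG_\tau^{-1}\big(E_\tau E_\tau^*-u^7E_\tau-u^7E_\tau^*\big)G_\tau^{-1}G\,d\tau .$$
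The matrices $GG_\tau^{-1}$ are contractions, so (5.8) yields
$$\pm(GQ_0G-u^{14}G)\le3\theta I .$$

*Step 3: patching.* Now drop the assumption $D(0)=I$. Given $y$, put $B=D(y)^{-1/2}$. The functions $BG(\cdot+y)B$ and $BD(\cdot+y)B$ satisfy (5.4) and the normalization of Steps 1 and 2. Let $Q_{0,y}$ be the polynomial those steps produce, and put $Q_y(x)=BQ_{0,y}(x-y)B$. Then $Q_y$ depends continuously on $y$, and for all $x$,
$$\pm\big(G(x)Q_y(x)G(x)-u(x-y)^{14}G(x)\big)\le3\theta D(y).$$
Define
$$Q(x)=\gamma^{-1}\int u(x-y)^3Q_y(x)\,dy,\qquad R=GQG-G .$$
The polynomial $Q$ is Hermitian of degree at most $163N$. By (5.6),
$$\pm R(x)\le\frac{3\theta}{\gamma}\int u(x-y)^3D(y)\,dy\le\frac{3\theta}{\gamma}\Big(\int u\Big)D(x)\le C\theta D(x).$$
Choose $N$ to be a sufficiently large multiple of $m$, the multiple depending only on $\beta$. Then $\pm R\le D/2$.

*Step 4: inversion.* We have $G+R\ge D/2$, so $Q=G^{-1}(G+R)G^{-1}>0$, and
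$$Q^{-1}=G(G+R)^{-1}G=G-R+R(G+R)^{-1}R .$$
Since $0\le R(G+R)^{-1}R\le2RD^{-1}R\le D/2$, the proposition follows. ∎

**Proof of Theorem 4.2(i).** The moving average assertion follows from (5.3), with $Q=K_nF+\epsilon I$. For the autoregression, let $m\ge1$ be an integer and put
$$P=K_mF,\qquad D=K_m\big(m^{-2}|P''|+\epsilon I\big),\qquad G=P+D .$$
We have $P\ge0$. Lemma 5.1(ii) gives $\pm P''\le Cm^2D$. Lemma 5.1(i) gives $\pm D''\le Cm^2D$ and the middle condition of (5.4). Hence (5.4) holds with an absolute $\beta$. Proposition 5.3 provides $Q$ of degree at most $C_1m$, where $C_1$ is an absolute integer, such that
$$(G+D)^{-1}\le Q\le(G-\tfrac12D)^{-1}. \tag{5.9}$$

Condition (5.9) is convex in $Q$, and $G,D$ have the symmetries of $F$. We may therefore replace $Q(\lambda)$ by $\frac12\big(Q(\lambda)+\overline{Q(-\lambda)}\big)$, which is admissible. If $T$ is isotropic, we also average its conjugates over the rotation group, which makes it isotropic.

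By (5.9), $0\le Q^{-1}-P\le2D$. Schatten norms are monotone on nonnegative matrices, so Lemma 5.1(iii) gives
$$\begin{aligned}\|Q^{-1}-F\|_{p,r}&\le\|P-F\|_{p,r}+2m^{-2}\|P''\|_{p,r}+2\epsilon\|I\|_{p,r}\\
&\le C\omega_2(F,1/m)_{p,r}+2\epsilon\|I\|_{p,r}.\end{aligned}$$

For $n\ge C_1$, take $m=\lfloor n/C_1\rfloor$. For $n<C_1$, use the constant density $V_{1/2}F+\epsilon I$, noting that for $k=2,3$,
$$\|F-V_{1/2}F\|_{p,r}\le C\omega_k(F,2)_{p,r}\le C\omega_k(F,1/n)_{p,r}. \tag{5.10}$$
In both cases (2.1) completes the proof. ∎

For part (ii) we cancel the second moment of $\kappa$. Put $\varsigma=(\int a^2\kappa(a)\,da)^{1/2}$ and
$$\widetilde\kappa(a)=2\kappa(a)-\tfrac12\kappa(a+\varsigma)-\tfrac12\kappa(a-\varsigma).$$
This kernel has integral $1$ and vanishing first and second moments. So Lemma 5.1(iii) applies to it with $k=3$.

**Lemma 5.4.** *Let $f>0$ be an even integrable periodic function, let $m\ge1$ be an integer, and put $g=K_mf$. There is an even polynomial $q>0$ of degree at most $Cm$ such that*
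$$\int\big|1/q-\widetilde\kappa_m*f\big|\,dx\le Cm^{-3}\int|g'''|\,dx .$$

*Proof.* By Lemma 5.1(i), $|g'|\le\nu g$ with $\nu=Cm$, and $g(x)\le(1+m|x-y|)^6g(y)$.

*Step 1.* We claim that
$$\int\frac{g'^4}{g^3}+\int\frac{g''^2}{g}\le Cm\int|g'''|. \tag{5.11}$$
We may assume that $g$ is not constant. The zeros of $g'$ cut the circle into finitely many arcs $J$, on each of which $g$ is strictly monotone. By Rolle's theorem $g''$ vanishes somewhere in $J$. Hence $|g''|\le M_J:=\int_J|g'''|$ on $J$.

Integrating $(g'^2)'=2g'g''$ from the endpoint where $g$ is smaller gives $g'^2\le2M_Jg$ on $J$. The substitution $z=g(x)$ now yields
$$\int_J\frac{g'^4}{g^3}\,dx\le\int_0^\infty\min\big\{\nu^3,(2M_J/z)^{3/2}\big\}\,dz=6\nu M_J .$$
Summing over $J$ bounds the first term of (5.11). For the second term, two integrations by parts give
$$\int\frac{g''^2}{g}=-\int\frac{g'g'''}{g}+\int\frac{g'^2g''}{g^2}=-\int\frac{g'g'''}{g}+\frac23\int\frac{g'^4}{g^3}\le5\nu\int|g'''| .$$

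*Step 2.* Let $N\ge3m$, $w=V_N(1/g)$ and $e=gw-1$. Fix $x$ and put $\delta(a)=1-g(x+a)/g(x)$. Then
$$\frac{g(x)}{g(x+a)}=1+\delta+\delta^2+\delta^3+\delta^4\frac{g(x)}{g(x+a)} .$$
The functions $\delta,\delta^2,\delta^3$ are polynomials in $a$ of degree at most $N$ that vanish at $a=0$. Their integrals against $v_N$ are therefore zero, and
$$e(x)=\int v_N(a)\,\delta(a)^4\frac{g(x)}{g(x+a)}\,da .$$
Since $|\delta(a)|\le Cm|a|(1+m|a|)^6$, we get $|e|\le C(m/N)^4$. Fix $N$ as an absolute multiple of $m$ such that $|e|\le1/2$.

By Hölder's inequality,
$$g(x)\delta(a)^4\le|a|^3(1+m|a|)^{18}\left|\int_x^{x+a}\frac{g'^4}{g^3}\right| .$$
Integrating in $x$ and using (5.11), we obtain
$$\int g|e|\le\Big(\int|v_N(a)|\,a^4(1+m|a|)^{24}da\Big)\int\frac{g'^4}{g^3}\le Cm^{-3}\int|g'''|. \tag{5.12}$$

*Step 3.* Put $g_1(x)=\frac12\big(g(x+\varsigma/m)+g(x-\varsigma/m)\big)$. Then $cg\le g_1\le Cg$ and $2g-g_1=\widetilde\kappa_m*f$. Take $q=g_1w^2$, which is even, positive and of degree at most $m+4N$. We have
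$$\frac1q=\frac{g^2}{g_1}(1+e)^{-2},\qquad\frac{g^2}{g_1}=2g-g_1+\frac{(g_1-g)^2}{g_1},$$
and therefore
$$\big|1/q-\widetilde\kappa_m*f\big|\le Cg|e|+\frac{(g_1-g)^2}{g_1}.$$
Taylor's formula and the Cauchy–Schwarz inequality bound the last term at $x$ by $Cm^{-3}\int_{x-\varsigma/m}^{x+\varsigma/m}g''^2/g$. Its integral is thus at most $Cm^{-4}\int g''^2/g$. Now use (5.11) and (5.12). ∎

**Proof of Theorem 4.2(ii).** Apply Lemma 5.4 to $f_\ell+\epsilon$ for each $\ell\le L$, obtaining $q_\ell$. Define $Q$ by $QY_{\ell,j}=q_\ell Y_{\ell,j}$. It is admissible, isotropic and of degree at most $Cm$.

An isotropic function $A$ with eigenvalues $\alpha_\ell$ has $\|A\|_{1,1}=\sum_\ell(2\ell+1)\int|\alpha_\ell|$. Summing the scalar bounds with these weights gives
$$\|Q^{-1}-F\|_{1,1}\le\|F-\widetilde\kappa_m*F\|_{1,1}+Cm^{-3}\|(K_mF)'''\|_{1,1}+\epsilon\|I\|_{1,1}.$$
By Lemma 5.1(iii), the first two terms are at most $C\omega_3(F,1/m)_{1,1}$. Choose $m$ proportional to $n$ as in part (i), and use (5.10) for small $n$. ∎

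All the lower bounds on rates come from the next lemma.

**Lemma 5.5.** (i) *If $h$ is the spectral density of a scalar causal AR($n$) process, possibly the zero process, then*
$$\big|\,|\sin(\lambda/2)|-\sqrt{h(\lambda)}\,\big|\ge\frac1{60n}$$
*on a set of measure at least $1/(15n)$.*

(ii) *If $h$ is the spectral density of a scalar causal ARMA($n,n$) process, then*
$$\big|\sqrt{2+\cos4n\lambda}-\sqrt{h(\lambda)}\big|\ge\frac17$$
*on a set of measure at least $\pi/3$.*

*Proof.* (i) If $\min\sqrt h>1/(30n)$, take the set $|\lambda|\le1/(30n)$. Otherwise we claim that $h\le2\min h$ on some arc of length $1/n$. This is trivial if $h=0$. If $h\neq 0$, it follows from Bernstein's inequality for the polynomial $1/h$, on the arc centred at its maximum.

On this arc $\sqrt h\le\sqrt2/(30n)$. At least half of the arc lies at distance at least $1/(4n)$ from $2\pi\mathbb Z$, and there $|\sin(\lambda/2)|\ge1/(4\pi n)$. Finally, $1/(4\pi)-\sqrt2/30>1/60$.

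(ii) The function $h-2$ either vanishes identically or has at most $2n$ zeros on the circle. So it does not change sign on at least $2n$ of the $4n$ periods of $\cos4n\lambda$. On such a period, take the third where $\cos4n\lambda\ge1/2$ if $h\le2$, and the third where $\cos4n\lambda\le-1/2$ if $h\ge2$. Both $\sqrt{5/2}-\sqrt2$ and $\sqrt2-\sqrt{3/2}$ exceed $1/7$. ∎

**Proof of Theorem 4.3.** The upper bounds follow from Theorems 4.1 and 4.2(i), Lemma 5.1(iv) and (2.1), on letting $L\to\infty$. (Lemma 5.1(iv) passes from $\mathscr F_L$ to $\mathscr F$ by (2.1).)

For the lower bounds, consider the two isotropic Gaussian fields with $\sigma(T)=0$, with $f_\ell=2^{-\ell}$ for $\ell\ge1$, and with
$$f_0(\lambda)=\frac{\sin^2(\lambda/2)}{4\pi}\qquad\text{or}\qquad f_0(\lambda)=\frac{2+\cos4n\lambda}{4\pi(4n)^s}. \tag{5.13}$$
For $k=\lceil s\rceil$ we have $|\Delta_a^k\cos N\lambda|\le\min(2,N|a|)^k\le2(N|a|)^s$. Hence both fields belong to $\mathcal C^s_{\infty,r}$ and to $\mathcal C^s_{1,1}$.

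Let $h$ be the spectral density of the coefficient of $Y_{0,0}$ in an approximating process. Then
$$\|\widetilde{\mathscr F}(\lambda)-\mathscr F(\lambda)\|_r\ge|h(\lambda)-f_0(\lambda)|\ge\big(\sqrt{h(\lambda)}-\sqrt{f_0(\lambda)}\big)^2 .$$
The classes of AR and ARMA densities are invariant under positive scaling. Lemma 5.5 therefore gives $e_n^{\rm AR}\ge cn^{-2}$ for the first field and $e_n^{\rm ARMA}\ge c_sn^{-s}$ for the second. Since $e_n^{\rm ARMA}\le\min(e_n^{\rm AR},e_n^{\rm MA})$, the theorem follows. ∎

For Remark 4.4, take the least $\ell$ with $2^\ell\ge2\log(120n)$. Then $\sqrt{2^\ell f_\ell}$ is within $1/(120n)$ of $|\sin(\lambda/2)|$. Lemma 5.5(i), applied at this multipole, gives $e_n^{\rm AR}(T)_r\ge2^{-\ell}(120n)^{-2}\ge c/(n^2\log n)$.

**Proof of Theorem 4.6.** Let $F=\mathscr F_L$. Let $H$ be one of the densities constructed in the proofs of Theorems 4.1 and 4.2, with $p=r=1$. Choose a symmetric Lebesgue null set $\mathcal N$ that carries $\mathscr M_{\rm sing}$. Let $\Lambda(\lambda)$ be the projection onto the range of $F(\lambda)$. Writing $+$ for the Moore–Penrose inverse, put
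$$A_1=\mathbf 1_{\mathcal N^c}\,H^{1/2}(F^{1/2})^+,\qquad A_2=H^{1/2}(I-\Lambda).$$

Let $W$ be a Gaussian white noise in $\mathcal H_L$ with spectral density $I$, independent of $T$. Let $\zeta_1,\zeta_2$ be the orthogonal increment processes in the spectral representations of the finite-dimensional series $\Pi_LT$ and $W$ [3, Section 11.8]. Define
$$\widetilde T_t=\int e^{it\lambda}A_1(\lambda)\,d\zeta_1(\lambda)+\int e^{it\lambda}A_2(\lambda)\,d\zeta_2(\lambda).$$
Almost everywhere, $A_1FA_1^*+A_2A_2^*=H$. So the integrals exist, and $\widetilde T$ has spectral measure $H\,d\lambda$. It is real, because $A_j(-\lambda)=\overline{A_j(\lambda)}$, and it is jointly stationary with $T$. It is white noise if $H$ is constant, and otherwise Lemma 3.2 shows that it has the required type. If $T$ is isotropic, then so are $A_1$ and $A_2$, and hence $\widetilde T$ and $T-\widetilde T$.

Since $F^{1/2}=F^{1/2}\Lambda$,
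$$\begin{aligned}\mathbb E\|\Pi_LT_t-\widetilde T_t\|^2&=\sigma(\Pi_LT)+\int\Big(\|F^{1/2}-H^{1/2}\Lambda\|_2^2+\|H^{1/2}(I-\Lambda)\|_2^2\Big)d\lambda\\
&=\sigma(\Pi_LT)+\int\|F^{1/2}-H^{1/2}\|_2^2\,d\lambda\\
&\le\sigma(T)+\|F-H\|_{1,1}.\end{aligned}$$
The last step is the Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$, valid for $A,B\ge0$ [20, Lemma 4.1]. Adding the orthogonal contribution $\mathbb E\|T_0-\Pi_LT_0\|^2$ proves the upper bounds.

For the converse, fix a basis element $Y$. Let $f$ and $\sigma_Y$ be the spectral density and the singular mass of $\langle T_t,Y\rangle$, and let $h$ be the density of $\langle\widetilde T_t,Y\rangle$. The joint spectral measure of these two series is nonnegative definite. Their cross-spectral measure is therefore absolutely continuous, with density at most $\sqrt{fh}$ in modulus. Hence
$$\mathbb E\langle T_t-\widetilde T_t,Y\rangle^2\ge\sigma_Y+\int\big(\sqrt f-\sqrt h\big)^2d\lambda. \tag{5.14}$$
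Summing over the basis gives $\mathbb E\|T_t-\widetilde T_t\|^2\ge\sigma(T)$. The final assertion follows on letting $n,L\to\infty$, because $\mathscr F\in X_{1,1}$ for every stationary field. ∎

**Proof of Theorem 4.7.** The upper bounds follow from Theorem 4.6 and Lemma 5.1(iv), on letting $L\to\infty$.

For the lower bounds, apply (5.14) with $Y=Y_{0,0}$ to the two fields in (5.13). For the first field, Lemma 5.5(i) gives
$$d_n^{\rm AR}(T)\ge\frac1{4\pi}\cdot\frac1{(60n)^2}\cdot\frac1{15n}=cn^{-3}.$$
For the second, Lemma 5.5(ii) gives $d_n^{\rm ARMA}(T)\ge c_sn^{-s}$. Since $d_n^{\rm ARMA}\le\min(d_n^{\rm AR},d_n^{\rm MA})$, the proof is complete. ∎

## References

[1] G. Baxter. An asymptotic result for the finite predictor. *Math. Scand.* 10 (1962).

[2] P. J. Bickel and M. Lindner. Approximating the inverse of banded matrices by banded matrices with applications to probability and statistics. arXiv:1002.4545.

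[3] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*, 2nd ed. Springer, 1991.

[4] A. Caponera. SPHARMA approximations for stationary functional time series on the sphere. arXiv:2009.13189.

[5] A. Caponera, C. Durastanti and A. Vidotto. LASSO estimation for spherical autoregressive processes. *Stochastic Process. Appl.* 137 (2021).

[6] A. Caponera and D. Marinucci. Asymptotics for spherical functional autoregressions. *Ann. Statist.* 49 (2021).

[7] Y. Cui, H. Dette and Z. Zhou. Model specification test for stationary functional time series. arXiv:2609.27182.

[8] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[9] A. van Delft and M. Eichler. A note on Herglotz's theorem for time series on function spaces. *Stochastic Process. Appl.* 130 (2020).

[10] R. A. DeVore, D. Leviatan and X. M. Yu. $L^p$ approximation by reciprocals of trigonometric and algebraic polynomials. *Canad. Math. Bull.* 33 (1990).

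[11] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[12] C. Durastanti and A. Vidotto. Ridge regularization for spherical functional autoregressions. arXiv:2612.30812.

[13] A. Durand and F. Roueff. Hilbert valued fractionally integrated autoregressive moving average processes with long memory operators. arXiv:2010.04399.

[14] S. Fang and Q. Zhu. The spectral-domain $\mathcal W_2$ Wasserstein distance for elliptical processes and the spectral-domain Gelbrich bound. arXiv:2012.04023.

[15] R. M. Gray, D. L. Neuhoff and P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3 (1975).

[16] D. Leviatan, A. L. Levin and E. B. Saff. On approximation in the $L^p$-norm by reciprocals of polynomials. *J. Approx. Theory* 57 (1989).

[17] A. L. Levin and E. B. Saff. Degree of approximation of real functions by reciprocals of real and complex polynomials. *SIAM J. Math. Anal.* 19 (1988).

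[18] V. M. Panaretos and S. Tavakoli. Fourier analysis of stationary time series in function space. *Ann. Statist.* 41 (2013).

[19] E. Paparoditis. Sieve bootstrap for functional time series. *Ann. Statist.* 46 (2018).

[20] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16 (1970).

[21] M. Rosenblatt. A multi-dimensional prediction problem. *Ark. Mat.* 3 (1958).

[22] B. Sendov and V. A. Popov. *The Averaged Moduli of Smoothness*. Wiley, 1988.
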